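# Teaching the Best of $k$ Noisy Arms to a Greedy Learner Takes $\Theta(k\log^2(1/\Delta))$ Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a teacher who knows a bandit's payout distributions and chooses which arms to pull and when to stop, but cannot alter or hide any payout. The learner needs at least one sample of every arm and picks the highest empirical mean. Payouts are Normal or $[0,1]$-valued, with variances between a positive constant and 1. When $k-1$ arms trail the best by $\Delta\le1/2$, we prove that the optimal expected number of pulls is $\Theta(k\log^2(1/\Delta))$. For unequal gaps, our upper and lower bounds agree within a factor $O(\log k)$. By comparison, teaching the means themselves to accuracy $\Delta$ costs $\Omega(k/\Delta)$. We also determine, up to a factor polynomial in $k$, the cost of teaching the best set of arms from any given family. Finally, in each fixed deterministic acyclic MDP with unit-variance Normal rewards, we teach the best path in an expected number of episodes polylogarithmic in $1/\Delta$.

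## 1 Introduction

A learner can act correctly while holding an inaccurate model. Consider a driver who compares two routes by the average duration of the trips she has seen. If one route is only slightly faster, accurate averages take very many trips. An instructor who knows the answer can do better. Once the slower route has had a bad run, or the faster one a good run, he stops showing that route, and its average stays where it is. Every trip is real and none is concealed. This paper determines how much such a teacher can save.

Walsh and Goschin [2012] introduced teachers of this kind, who select inputs, observe noisy labels and decide when to stop. Their bandit teachers convey every arm's mean to accuracy $\epsilon$, and they argue that stopping reduces the expected cost per arm to $O(1/\epsilon)$. They remark that teaching a policy might be cheaper than teaching a model, but do not analyze it for a learner that relies on empirical means.

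We show that the saving is exponential and find its exact order. For $k$ noisy arms with gaps $\Delta$, teaching the model to accuracy $\Delta$ needs $\Omega(k/\Delta)$ pulls. Teaching the best arm needs $O(k\log^2(1/\Delta))$ pulls (Theorem 1), and no teacher does better (Theorem 2). The saving requires dynamic teaching: with Normal payouts, a teacher who fixes the order of pulls and chooses only when to stop needs $\Omega(1/\Delta)$ (Theorem 3).

The two logarithms have different sources. An empirical mean stays on the misleading side of the true mean for $t$ pulls with probability about $t^{-1/2}$. A comparison of two arms is blocked only when both do so, and summing $1/t$ up to $\Delta^{-2}$ gives one logarithm. The second appears because an arm is worth setting aside only if it has crossed its mean by some margin, and waiting for margins is a risk that must be shared among all time scales.

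We then extend the analysis to learners that choose a set of arms (Theorem 4), and to teachers that must walk through a deterministic acyclic Markov Decision Process (MDP) with Normal rewards (Theorem 5).

## 2 Related Approaches

The Teaching Dimension [Goldman and Kearns, 1995] and its cooperative variants [Zilles et al., 2011] concern noise-free labels. The closest work to ours is the noisy extension by Walsh and Goschin [2012], whose teacher we adopt. They note that a learner who reads intent into the teacher's choices could be shown the best arm in one pull. Our learner makes no such inference and looks only at averages.

Other work gives the teacher more control over the data. Ma et al. [2018] and Barak-Pelleg and Berend [2026] let it discard samples. In reward poisoning [Jun et al., 2018] and teaching by reinforcement [Zhang et al., 2021], it changes the rewards. Without a teacher, identifying the best arm costs at least of order $\sum_i\Delta_i^{-2}$ [Mannor and Tsitsiklis, 2004]; see Aronow et al. [2026] for recent instance-wise results. Adaptive sampling and stopping are known to bias sample means [Nie et al., 2018; Shin et al., 2019]. We know of no earlier bounds on how quickly an informed sampler can use this bias to put the best arm first.

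Several of our tools are classical. Lemma 1(a) is a uniform version of the integral test for staying above a moving boundary [Uchiyama, 1980; Pemantle and Peres, 1995]. Its proof tracks the mean of the surviving walk, as in Denisov et al. [2018]. Lemma 2 concerns a variant, with reciprocal loss, of the $S_n/n$ stopping problem of Chow and Robbins [1965]. The change of measure in Lemma 3 imitates conditioning a walk to stay positive [Bertoin and Doney, 1994].

## 3 Teachers and Greedy Learners

### 3.1 The Protocol

Fix $\sigma>0$. Implied constants depend only on $\sigma$ unless we say otherwise.

**Definition 1.** *A* noisy arm *has i.i.d. payouts that are either Normal or $[0,1]$-valued, with variance in $[\sigma^2,1]$. Different arms are independent.*

For example, Bernoulli arms with means in $[1/4,3/4]$ are noisy with $\sigma^2=3/16$. All arms below are noisy. There are $k\ge2$ of them, arm 1 is the unique best, and the gaps are $\Delta_i=\mu_1-\mu_i>0$.

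**Definition 2.** *A* teacher *knows the payout distributions. It chooses each pull, and when to stop, using past payouts and private randomness. The resulting collection* teaches the greedy learner *if every arm has been pulled and arm 1 has the strictly largest empirical mean. $\mathrm{OPT}$ is the infimum of the expected number of pulls over teachers that stop only with such a collection.*

The requirement that every arm be pulled describes, for instance, a learner that is optimistic about untried arms.

### 3.2 Error Walks

We may draw each arm's infinite payout sequence in advance. For $i\ne1$, let $Z^i_t$ be the sum of the first $t$ payouts of arm $i$ minus $t\mu_i$. Define $Z^1_t$ in the same way with the opposite sign, so that positive errors are always the misleading ones. Write $\bar Z^i$ for $Z^i_t/t$ at the arm's current count $t$. Then arm 1 beats arm $i$ exactly when
$$\bar Z^1+\bar Z^i<\Delta_i. \tag{1}$$

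Let $\ell(x)=1+\lfloor\log_2(1/x)\rfloor$ for $0<x\le1$, and $\ell(x)=1$ for $x>1$. We use three facts about an error walk $Z$ with step $\xi$.

**(F1)** $E Z_t^+\ge\kappa\sqrt t$, where $\kappa=\sigma^3/4$. Indeed $EZ_t^4\le3t^2$, and Hölder's inequality gives $2EZ_t^+=E|Z_t|\ge(EZ_t^2)^{3/2}/(EZ_t^4)^{1/2}$.

**(F2)** For $x\ge0$, $E(x+\xi)^-\le P(x+\xi\le0)$. For bounded payouts this holds because $|\xi|\le1$. For Normal payouts, the mean excess over a level decreases with the level, and at level 0 it is at most $\sqrt{2/\pi}$.

**(F3)** Let $G(x)$ be the least $t\ge1$ such that $|Z_s|<xs$ for all $s\ge t$. For $x\le1$, the tail bound $P(|Z_s|\ge xs)\le2e^{-x^2s/2}$ gives
$$E\,G(x)^2\le1+\sum_{s\ge1}2(s+1)^2e^{-x^2s/2}=O(x^{-6}).$$

## 4 Decision Problems

In this section the teacher may pull any arm at any time.

### 4.1 A Single Arm

Our teachers *park* an arm, that is, stop pulling it, when its error becomes sufficiently helpful. Choose weights $\theta_j\ge0$ for $j\ge0$, with $\theta_0>0$ and $\sum_j\theta_j\le1$, and an offset $b\ge0$. Put
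$$g(t)=\sum_{j:\,4^j\le t}\theta_j2^j\le\sqrt t,\qquad W_t=b+Z_t+g(t),\qquad T=\min\{t\ge1:W_t\le0\}.$$
The offset is zero except in Section 5.

**Lemma 1.** *The following hold uniformly in the weights.*

*(a) $P(T>t)=O((1+b)/\sqrt t)$.*

*(b) Let $b=0$ and $\psi_t(x)=P(T>t,\ W_t\ge xt)$. Then $E[W_t^2;T>t]=O(\sqrt t)$, and for $x>0$,*
$$\sum_{t\ge1}\psi_t(x)=O(1/x),\qquad\sum_{t\ge1}t^{-1/2}\psi_t(x)=O(\ell(x)).$$

*(c) Let $b=0$, let $T'$ be any random time with $1\le T'\le T$, and put $\gamma=g(T')/T'$. For $x>0$,*
$$E\frac1{x+\gamma}=O\Big(\sum_{j<\ell(x)}\frac1{\theta_j}\Big).$$

*Proof.* (a) Let $F_t=E[W_t;T>t]$. Both $W_t^+$ and $\mathbf 1\{T>t\}$ are nondecreasing functions of the independent steps. By Harris's inequality [Harris, 1960], such functions are nonnegatively correlated. With (F1) this gives
$$F_t\ge\kappa\sqrt t\,P(T>t). \tag{2}$$
Optional stopping gives $F_t=b+E\,g(t\wedge T)+E[-W_T;T\le t]$. Applying (F2) at each step bounds the last term by 1. The middle term equals $\sum_{4^j\le t}\theta_j2^jP(T>4^j-1)$. So by (2),
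$$F_t\le b+2+\frac2\kappa\sum_{j\ge1:\,4^j\le t}\theta_jF_{4^j-1}.$$
By induction, $F_t\le(b+2)\prod_{j\ge1:\,4^j\le t}(1+2\theta_j/\kappa)\le(b+2)e^{2/\kappa}$. Now apply (2) again.

(b) Wald's second-moment identity and (a) give
$$E[W_t^2;T>t]\le2E[t\wedge T]+2tP(T>t)=O(\sqrt t).$$
Hence $\psi_t(x)=O(t^{-1/2}\min\{1,1/(x^2t)\})$. Split each sum at $t=x^{-2}$.

(c) The event $4^j\le T'<4^{j+1}$ has probability $O(2^{-j})$, and on it $\gamma\ge\theta_j2^{-j-2}$. Its contribution is therefore $O(\min\{1/\theta_j,\,2^{-j}/x\})$. The terms with $j\ge\ell(x)$ sum to $O(1)$, which is $O(1/\theta_0)$. □

With $\ell(x)$ equal weights, part (c) gives $O(\ell(x)^2)$. The next lemma shows that no stopping rule has a smaller expected reciprocal margin. It is the core of our lower bound.

**Lemma 2.** *Let $0<\Delta\le1$. Let $N\ge1$ be an almost surely finite, possibly randomized, stopping time of $Z$ such that $\eta:=\Delta-Z_N/N>0$ almost surely. Then*

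*(a) $E[N\wedge n]\ge\kappa\sqrt n/4$ for integers $1\le n\le\Delta^{-2}$, so $EN=\Omega(1/\Delta)$;*

*(b) $E[1/\eta]=\Omega(\ell(\Delta)^2)$.*

*Proof.* Fix $n\le\Delta^{-2}$ and let $u=E[N\wedge n]$. Then $P(N>n)\le u/n$ and $EZ_{N\wedge n}^2\le u$. We first show that
$$E[\eta\,(N\wedge n)]\le4u/\sqrt n. \tag{3}$$
The left side equals
$$\Delta u+E[-Z_N;N\le n]+nE[-Z_N/N;N>n].$$
The first term is at most $u/\sqrt n$. By optional stopping the second equals $E[Z_n;N>n]$, which is at most $u/\sqrt n$ by Cauchy–Schwarz. For the third, $Z_t^2/t^2+1/t$ is a nonnegative supermartingale, so
$$E[Z_N^2/N^2;N>n]\le E[Z_n^2;N>n]/n^2+P(N>n)/n\le2u/n^2.$$
Cauchy–Schwarz bounds the third term by $\sqrt2\,u/\sqrt n$. This proves (3).

(a) Let $R$ be the first $t\ge1$ with $Z_t<\Delta t$, so $R\le N$. Apply (3) to $R$. The event $R=1$ alone contributes $E(\Delta-Z_1)^+\ge\kappa$ to the left side.

(b) Write $\ell=\ell(\Delta)$ and $w_j=\ell-j$ for $0\le j<\ell$. Define
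$$A=\sum_{j<\ell}w_j2^{-j}(N\wedge4^j),\qquad V=\sum_{j<\ell}w_j(N\wedge4^j).$$
Summing (3) and (a) over $n=4^j$ with these weights gives
$$E[\eta V]\le4EA,\qquad EA\ge\kappa\ell^2/8. \tag{4}$$

We next compare $A$ and $V$ pointwise. Let $i\ge0$ be least with $N\wedge4^{\ell-1}\le4^i$. Then $2^{-j}(N\wedge4^j)\le2^{i-|i-j|}$ and $w_j\le w_i(1+|i-j|)$, so $A\le7w_i2^i$. Also
$$V\ge4^{i-1}\sum_{i\le j<\ell}w_j\ge4^iw_i^2/8.$$
Thus $A^2\le392V$. By Cauchy–Schwarz and (4),
$$(EA)^2\le E[\eta A^2]\,E[1/\eta]\le1568\,EA\cdot E[1/\eta].$$
Dividing by $EA$ and using (4) again finishes the proof. □

Part (a) shows that bringing all $k$ empirical means within $\Delta$ of the truth costs $\Omega(k/\Delta)$ pulls. It also applies to an example of Walsh and Goschin, who flip a coin until its likelier side has the majority. For bias $1/2+\Delta\le3/4$ this takes $\Omega(1/\Delta)$ expected flips. We now show that ranking *two* such coins is exponentially easier.

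### 4.2 $k$-armed Bandits

Write $\ell_i=\ell(\Delta_i)$, let $K_j$ be the number of arms $i\ne1$ with $\ell_i>j$, and define
$$\Gamma=\Big(\sum_{j\ge0}\sqrt{K_j}\Big)^2.$$
Algorithm 1 uses the weights $\theta_j=\sqrt{K_j/\Gamma}$ and the walks $W^i_t=Z^i_t+g(t)$.

---

**Algorithm 1** Teaching the best arm by parking

1. In rounds $t=1,2,\dots$, until arm 1 is parked:
   - Pull every unparked arm once.
   - Park arm 1 if $W^1_t\le0$.
   - Park each unparked arm $i\ne1$ with $W^i_t\le\Delta_it/2$.
   - If arm 1 beats every other arm, *stop*.
2. Pull each arm $i\neq1$ for as long as arm 1 does not beat it. Then *stop*.

---

**Theorem 1.** *On any bandit with noisy arms, Algorithm 1 teaches the greedy learner with probability one, using $O(\Gamma)$ expected pulls.*

*Proof.* Let $T_i$ be the time $T$ of Lemma 1 for arm $i$. Let $T_i'\le T_i$ be the first time its parking condition holds, and put $\gamma_i=g(T_i')/T_i'$. These variables depend only on arm $i$'s sequence, so they are independent across arms. At parking, $\bar Z^1\le-\gamma_1$ and $\bar Z^i\le\Delta_i/2-\gamma_i$.

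Round 1 costs $k$ pulls. We count the remaining pulls in three groups.

*Arm $i\ne1$ in Step 1.* A pull in round $t+1$ requires $T_1>t$ and $T_i'>t$. This has probability $O(t^{-1/2}\psi^i_t(\Delta_i/2))$. By Lemma 1(b), the sum over $t$ is $O(\ell_i)$.

*Arm 1 in Step 1.* A pull in round $t+1$ requires that $T_1>t$ and that (1) fails for some $i$. The case where $i$ is unparked contributes $O(\ell_i)$, as above. If $i$ is parked, then $W_t^1\ge(\Delta_i/2+\gamma_i)t$. Conditioning on $\gamma_i$ and using Lemma 1(b), this case contributes $O(E[1/(\Delta_i+\gamma_i)])$.

*Arm $i\ne1$ in Step 2.* Parked arms already satisfy (1). Suppose an unparked arm $i$ is pulled when it has $t$ samples. Its average error has been at least $\Delta_i+\gamma_1>0$ since Step 2 began. Hence $T_i>t$ and $W^i_t\ge(\Delta_i+\gamma_1)t$. By Lemma 1(b), the expected number of such pulls is $O(E[1/(\Delta_i+\gamma_1)])$.

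By Lemma 1(c), and since $1/\theta_j\ge1$, the total is
$$O\Big(\sum_{i\ne1}\sum_{j<\ell_i}\frac1{\theta_j}\Big)=O\Big(\sum_{j:\,K_j>0}\frac{K_j}{\theta_j}\Big)=O(\Gamma).\qquad\square$$

For the lower bound, we tilt one arm so that its error never becomes helpful. The teacher must then obtain a margin from the other arm, and Lemma 2 applies.

**Lemma 3.** *Let $Z$ and $Z'$ be the error walks of two of the arms, with final counts $N$ and $M$, and let $0<\Delta\le1$. Suppose a teacher has finite expected running time and almost surely ends with $N,M\ge1$ and $Z_N/N+Z'_M/M<\Delta$. Then $EM=\Omega(\ell(\Delta)^2)$.*

*Proof.* Let $\xi'$ be a step of $Z'$ and put $h(x)=E(x+\xi')^+$. Define a law $Q$ that changes only the sequence $Z'$: from position $x\ge0$, its step has density $(x+\xi')^+/h(x)$ with respect to the original step law. Under $Q$ we have $Z'_s>0$ for all $s\ge1$.

The likelihood ratio $D_s$ of the first $s\ge1$ steps is zero unless $Z'_1,\dots,Z'_s$ are all positive. In that case, since $h(x)\ge x$ and $h(0)\ge\kappa$,
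$$D_s=\prod_{r=1}^s\frac{Z'_r}{h(Z'_{r-1})}\le\frac{Z'_s}\kappa. \tag{5}$$
Put $D_0=1$. The teacher follows the same rule under both laws, so a history containing $s$ pulls of this arm has likelihood ratio $D_s$.

We check that the teacher still stops under $Q$. Let $\tau$ be its total number of pulls, and let $M_t$ be this arm's count after $t\wedge\tau$ pulls. Optional stopping gives $E(Z'_{M_t})^2\le E\tau$. Hence
$$Q(\tau>t)=E[D_{M_t};\tau>t]\le P(\tau>t)+\kappa^{-1}\sqrt{E\tau\cdot P(\tau>t)}\longrightarrow0.$$

Under $Q$, the walk $Z$ keeps its law and is independent of the other arms' sequences and of the teacher's randomness. Given these, whether the teacher ever requests sample $n+1$ of $Z$ depends only on $Z_1,\dots,Z_n$. So $N$ is a finite randomized stopping time of $Z$. Moreover $\eta=\Delta-Z_N/N>Z'_M/M>0$ holds $Q$-almost surely. By Lemma 2(b) and (5),
$$\Omega(\ell(\Delta)^2)\le E_Q[1/\eta]=E[D_M/\eta;\,D_M>0]\le EM/\kappa.\qquad\square$$

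The bound survives a small failure probability.

**Theorem 2.** *Consider any bandit with noisy arms, and let $0\le\delta\le1/2$. A teacher with finite expected running time that teaches the greedy learner with probability at least $1-\delta$ pulls each arm $i\ne1$ an expected $\Omega(\ell(\max\{\Delta_i,\delta\})^2)$ times.*

*Proof.* The count $M$ of arm $i$ has $EM\ge1/2$, so we may assume $\Delta_i\le1$. Put $x=\max\{\Delta_i,\delta^{1/6}\}$. Extend every failing run by pulling each of arms 1 and $i$ until its average error is below $x/2$ in absolute value. By (F3) and Cauchy–Schwarz, this adds $O(\sqrt\delta\,x^{-3})=O(1)$ expected pulls.

Lemma 3 applies to the extended teacher with threshold $x$, so $EM\ge\Omega(\ell(x)^2)-O(1)$. Combine this with $EM\ge1/2$ and $\ell(x)\ge\ell(\max\{\Delta_i,\delta\})/6$. □

**Corollary 1.** *For every bandit with noisy arms,*
$$\Omega\Big(\sum_{i\ne1}\ell_i^2\Big)\le\mathrm{OPT}\le O(\Gamma),\qquad\Gamma\le\min\Big\{k\max_i\ell_i^2,\ (1+\ln k)\sum_{i\ne1}\ell_i^2\Big\}.$$
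*In particular, for $\Delta\le1/2$, $\mathrm{OPT}=O(k\log^2(1/\Delta))$ if all gaps are at least $\Delta$, and $\mathrm{OPT}=\Theta(k\log^2(1/\Delta))$ if they all equal $\Delta$.*

*Proof.* Only the bounds on $\Gamma$ remain, and the first follows from $K_j\le k$. For the second, sort the $\ell_i$ as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. Then
$$\sqrt\Gamma=\sum_r\ell_{(r)}(\sqrt r-\sqrt{r-1})\le\sum_r\ell_{(r)}/\sqrt r,$$
and Cauchy–Schwarz applies. □

The proofs use the gaps only as thresholds in (1). They therefore cover a learner whose estimates may deviate from the empirical means by up to $\min_i\Delta_i/4$, in the spirit of Walsh and Goschin's distribution consistent learners. For such a learner, (1) is sufficient with $\Delta_i/2$ and necessary with $2\Delta_i$, which changes only constants.

We next show that the choice of when to stop cannot give this speedup by itself. Call a schedule of pulls *static* if it is independent of the payouts. Round robin and sampling from a fixed policy are examples.

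**Theorem 3.** *Fix $r$ noisy arms with Normal payouts and let $0<\Delta\le1$. Consider a teacher with a static schedule that stops only when these arms have all been pulled and their average errors sum to less than $\Delta$. If it stops almost surely, it pulls each of them $\Omega(1/(\sqrt r\Delta))$ times in expectation. With $r=2$, teaching the best arm by a static schedule costs $\Omega(1/\min_i\Delta_i)$.*

*Proof.* Condition on the schedule and consider times at which all $r$ arms have been pulled. Let $X_t$ be the sum of their average errors. Its variance is $v_t=\sum_e\sigma_e^2/n_e(t)\le r$, where $\sigma_e^2$ and $n_e(t)$ are the variances and counts. For $s\le t$ we have $\mathrm{Cov}(X_s,X_t)=v_t$. So $(X_t)$ has the law of $(v_tB(1/v_t))$ for a standard Brownian motion $B$.

In this representation, $X_t<\Delta$ implies $1/v_t\ge\rho:=\inf\{u\ge1/r:B(u)\le\Delta u\}$, and hence $n_e(t)\ge\sigma^2\rho$. Brownian motion with drift $-\Delta$ takes expected time $y/\Delta$ to descend by $y$. Therefore
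$$E\rho\ge E\big(B(1/r)-\Delta/r\big)^+/\Delta=\Omega(1/(\sqrt r\Delta)).\qquad\square$$

### 4.3 Sets of Arms

Suppose now that the learner chooses, from a given family of subsets of the $k$ arms, the one with the largest sum of empirical means. Paths, matchings and spanning trees are examples. Let $v^*$ be the unique best set and $\Delta_v$ the gap of another set $v$. Define $\mathrm{OPT}$ as before, with $v^*$ required to be strictly best empirically.

Orient the errors of arms in $v^*$ like that of arm 1, and the others like those of the inferior arms. Then $v^*$ beats $v$ exactly when
$$\sum_{e\in v\triangle v^*}\bar Z^e<\Delta_v. \tag{6}$$
Let $\Delta^{(r)}$ be the smallest gap among sets with $|v\triangle v^*|=r$, or $\infty$ if there is none.

**Theorem 4.** *For any family of subsets of $k$ noisy arms with a unique best set, put $\Lambda=1/\Delta^{(1)}+\ell(\Delta^{(2)})^2$. Then*
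$$\Omega(\Lambda)\le\mathrm{OPT}\le O(k^6\Lambda).$$

Thus the upper bound does not depend on the gaps of rivals that differ from $v^*$ in three or more arms.

*Proof.* The lower bound follows from Lemma 2(a), Lemma 3 and $\mathrm{OPT}\ge1$.

For the upper bound, write $\ell=\ell(\Delta^{(2)})$ and take
$$\theta_j=\frac{\mathbf 1\{j<\ell\}}{2\ell}+\frac{2^{-j/3}}{10}.$$
These weights sum to less than 1 and give $g(t)=\Omega(t^{1/3})$. In each round, pull every unparked arm. Park arm $e$ at its time $T_e$ from Lemma 1, and stop as soon as $v^*$ beats every rival. Put $\gamma_e=g(T_e)/T_e=\Omega(T_e^{-2/3})$.

Suppose (6) fails for $v$ after round $t$. Let $e\in v\triangle v^*$ have the largest average error. That error is positive, so $T_e>t$. With $y=kW^e_t/t$, we get
$$y\ge\Delta_v+\sum_{\text{parked }f\in v\triangle v^*}\gamma_f.$$
In each of three cases this implies an event involving at most three arms. We sum its probability over $t$.

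*If $|v\triangle v^*|=1$*, then $y\ge\Delta^{(1)}$. Lemma 1(b) gives the sum $O(k/\Delta^{(1)})$.

*If $v\triangle v^*=\{e,f\}$*, then either $T_f>t$ and $y\ge\Delta^{(2)}$, or $y\ge\Delta^{(2)}+\gamma_f$. By independence and Lemma 1, the sum is
$$O\big(\ell(\Delta^{(2)}/k)\big)+O\big(k\,E[1/(\Delta^{(2)}+\gamma_f)]\big)=O(k\ell^2).$$

*If $|v\triangle v^*|\ge3$*, then two further arms $f$ each satisfy $T_f>t$ or $\gamma_f\le y$. Given arm $e$'s sequence, these two events are independent. Each has probability $O(t^{-1/2}+y^{3/4})$ by Lemma 1(a). Hölder's inequality and Lemma 1 give $E[(W^e_t)^{3/2};T_e>t]=O(t^{1/4})$. So the probability is
$$O\big(E[t^{-1}+y^{3/2};T_e>t]\big)=O(k^{3/2}t^{-5/4}),$$
which sums to $O(k^{3/2})$.

A union bound over the arms involved gives $O(k^{9/2}\Lambda)$ expected rounds, each with at most $k$ pulls. □

## 5 Teaching Through Episodes

In an MDP the teacher cannot park state-action pairs freely, because it may need one pair in order to reach another. We show that the dependence on the gap remains polylogarithmic in deterministic acyclic environments.

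**Definition 3.** *A* deterministic acyclic MDP *is a directed acyclic graph with $m$ edges, possibly parallel, each lying on a path from the start state to the terminal state. Each edge is an arm. An* episode *follows one such path and reveals one payout of each edge on it. The learner knows the graph and chooses the path with the largest sum of empirical means. Every edge must be sampled before the teacher stops.*

**Theorem 5.** *Consider a deterministic acyclic MDP with $m$ edges and unit-variance Normal rewards, whose best path $v^*$ leads all others by at least $\Delta\in(0,1/2]$. There is a teacher that makes $v^*$ the strictly best empirical path with probability one, using $O(\ell(\Delta)^{5m})$ expected episodes. The implied constant depends only on $m$.*

*Proof.* Constants in this proof may depend on $m$. The teacher maintains an *active* subgraph, initially the whole graph, in which every edge lies on a start-to-terminal path. A *sweep* of it is a fixed list of at most $m$ episodes inside it that covers all its edges.

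*Ears.* An *ear* of the active graph is a path whose first vertex has out-degree at least 2, whose last vertex has in-degree at least 2, and whose inner vertices have in-degree and out-degree 1. Deleting an ear leaves every remaining edge on a start-to-terminal path.

Unless the active graph is a single path, it has two edge-disjoint ears. To find them, take the topologically last vertex of out-degree at least 2. Follow two of its outgoing edges, each as far as the first vertex of in-degree at least 2.

*The teacher.* Let $\ell=\ell(\Delta)$, let $\lambda=\sqrt{C_0\ell}$ for a large constant $C_0$, and let $t^*=\lceil(2m\lambda/\Delta)^2\rceil$. Let $J=O(\ell)$ be least with $4^J>t^*$. Use the weights $\theta_j=1/J$ for $j<J$, so that $g(s)\ge\sqrt s/(2J)$ for $1\le s\le t^*$.

After one initial sweep, the teacher works in stages. A stage that begins after $t$ sweeps has three steps.

1. Choose two edge-disjoint ears. For an ear $R$ traversed $q$ times per sweep, let $Y_s$ be the sum of the error steps on $R$ during the next $s$ sweeps, divided by $\sqrt{q|R|}$. This defines two standard Normal walks, independent of each other and of the past.
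2. With $b=2m^2\lambda\sqrt t$, sweep until the first $S$ at which one of the ears has $Y_S\le-b-g(S)$. Delete that ear.
3. Sweep the remaining graph until the total number of sweeps is $\lceil4m^2J\lambda\rceil^2(t+S)$.

The stages end when a stage would begin with a single path, or as soon as $t^*$ sweeps have been made. If $v^*$ is not then strictly best, the teacher falls back on sweeping the whole graph until it is.

*Cost of the stages.* By Lemma 1(a) and independence, $P(S>s\mid\text{past})=O(b^2/s)=O(\ell t/s)$. So $E[S\wedge t^*\mid\text{past}]=O(\ell^2t)$. Step 3 multiplies the count by $O(\ell^3)$. There are at most $m$ stages, so they use $O(\ell^{5m})$ expected sweeps.

*The fallback is rare.* Let $\mathcal E$ be the event that $|Z^e_{a'}-Z^e_a|\le\lambda\sqrt{a'-a}$ for all edges $e$ and all $0\le a<a'\le mt^*$. For large $C_0$, a union bound gives $P(\mathcal E^c)\le\Delta^6$. We show that on $\mathcal E$ the fallback is not needed.

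Suppose an edge of a deleted ear $R$ had $n\le mt$ samples with error sum $z$, and gained $qS$ samples with error sum $f$ in its last stage. On $\mathcal E$,
$$\Big|\frac{z+f}{n+qS}-\frac f{qS}\Big|\le\frac{|z|}{qS}+\frac{|f|\,n}{qS(n+qS)}\le\frac{2\lambda\sqrt{mt}}{qS}.$$
Summed over $R$, these deviations are at most $b/(qS)$, while the values $f$ sum to at most $-b-g(S)$. Therefore
$$\sum_{e\in R}\bar Z^e\le-\frac{g(S)}{qS}\le-\frac1{2mJ\sqrt S}. \tag{7}$$
If Step 3 of that stage is completed, every edge that is still active has $|\bar Z^e|\le1/(4m^2J\sqrt S)$ until the stages end. These edges together cannot cancel (7). If the stages end by reaching $t^*$ sweeps, the edges active at that time have total absolute error at most $\Delta/2$.

Now take a path $v\ne v^*$. Its indicator minus that of $v^*$ is a nonzero signed flow, conserved at every vertex and supported on $v\triangle v^*$.

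Suppose first that $v\triangle v^*$ meets a deleted ear, and let $R$ be the earliest one. The flow is supported on the graph from which $R$ was deleted, so it is constant along $R$. Hence $v\triangle v^*$ consists of all of $R$ and of edges that were still active afterwards. By the bounds above, (6) holds, whether or not Step 3 was cut short.

Otherwise the flow is supported on the final active graph. That graph cannot be a single path, so the stages ended by reaching $t^*$ sweeps, and (6) holds again.

Finally, the fallback takes at most $\max_eG_e(\Delta/m)$ sweeps. By (F3) and Cauchy–Schwarz, its expected cost is $O(\Delta^{-3})\sqrt{P(\mathcal E^c)}=O(1)$. □

By Theorem 3, any schedule of episodes that is independent of the rewards needs $\Omega(1/(\sqrt m\Delta))$ episodes when some rival path has gap $\Delta$. So in every such MDP with at least two paths, dynamic teaching is exponentially faster as the gap shrinks.

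## 6 Conclusions

For noisy arms, the expected cost of showing a greedy learner that one arm beats another by $\Delta$ is of order $\log^2(1/\Delta)$. With equal gaps, this cost must be paid for every rival. It is exponentially smaller than the cost of teaching the model to accuracy $\Delta$ and, for Normal payouts, than the cost of any static schedule.

Two gaps remain. For unequal arm gaps, our bounds can differ by a factor of up to $O(\log k)$. In deterministic acyclic MDPs, two parallel edges already force the exponent 2, while Theorem 5 gives $5m$. We do not know whether the exponent must grow with the size of the MDP.

## References

- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- D. Barak-Pelleg and D. Berend. Power and limits of subset selection in statistical estimation. arXiv:2607.03391, 2026.
- J. Bertoin and R. A. Doney. On conditioning a random walk to stay nonnegative. *Annals of Probability*, 22, 1994.
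- Y. S. Chow and H. Robbins. On optimal stopping rules for $S_n/n$. *Illinois Journal of Mathematics*, 9, 1965.
- D. Denisov, A. Sakhanenko and V. Wachtel. First-passage times for random walks with nonidentically distributed increments. *Annals of Probability*, 46, 2018.
- S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.
- K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
- Y. Ma, R. Nowak, P. Rigollet, X. Zhang and X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.
- X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.
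- R. Pemantle and Y. Peres. Critical random walk in random environment on trees. *Annals of Probability*, 23, 1995.
- J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.
- K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 54, 1980.
- T. J. Walsh and S. Goschin. Dynamic teaching in sequential decision making environments. *UAI*, 2012. arXiv:1210.4918.
- X. Zhang, S. K. Bharti, Y. Ma, A. Singla and X. Zhu. The sample complexity of teaching-by-reinforcement on Q-learning. *AAAI*, 2021.
- S. Zilles, S. Lange, R. Holte and M. Zinkevich. Models of cooperative teaching and learning. *JMLR*, 12, 2011.
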